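\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{Time-scale Separation and Least Control Magnitude for Uncertain Pure-feedback Nonlinear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the least worst-case control magnitude needed to stabilize pure-feedback systems of order $n$ from a unit output offset. The drift terms obey a linear growth bound, the control coefficients lie in $[1,\kappa]$, and no bound is placed on their derivatives. For every $\kappa>1$, any deterministic causal controller of finite worst-case magnitude must make successive loops geometrically faster, and the least magnitude is $\exp(\Theta(n^2))$. The coefficient of $n^2$ is asymptotic to $\pi^2/(16\log\frac{1}{\kappa-1})$ as $\kappa\to1$, and to $\frac12\log\kappa$ as $\kappa\to\infty$. For $\kappa=1$ the least magnitude is $\exp((\frac{\pi}{3}+o(1))n^{3/2})$. Explicit linear feedbacks attain these rates. For finite-dimensional $\mathcal C^1$ controllers without finite escape, the same laws hold when the unknown plant is time-invariant. Two examples compare these costs with those of constant linear plants and of the usual high-gain design.
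\end{abstract}

\section{Introduction}

Backstepping stabilizes a wide range of uncertain triangular systems (Krsti\'c et al., 1995; Lin and Qian, 2002). Hou, Deng and Duan (2015) combined it with adaptive high gain to regulate pure-feedback systems with time-varying parameters and unknown control coefficients. Under linear growth, linear feedback is already sufficient (Wei, 1990; Tsinias, 1991). In these designs each loop has to dominate the loops outside it, so the gains compound as the order grows.

Much work has aimed to reduce this growth or the complexity that comes with it. Examples are softer control laws (Freeman and Kokotovi\'c, 1993), dynamic surface control (Swaroop et al., 2000), neural approximation (Wang et al., 2006) and low-complexity schemes (Bechlioulis and Rovithakis, 2014). Hou et al.\ also note that their gains must be balanced against the control magnitude. These results do not tell how much of the growth is caused by the design and how much by the plant.

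The closest lower bounds concern other questions. Peaking results fix the plant and let the decay rate increase (Sussmann and Kokotovi\'c, 1991; Quan and Wang, 2026). Exact limits for all causal controllers are known for scalar discrete-time systems (Xie and Guo, 2000; Ho, 2026). Chen and Hazan (2021) and Tsiamis et al.\ (2022) proved bounds exponential in the dimension for learning to control constant linear systems. To our knowledge, no superexponential lower bound valid for all controllers has been published for uncertain triangular systems of linear growth.

In this paper, the growth is shown to belong to the plant, and its rate is found. An arbitrarily small uncertainty in the control coefficients, with no bound on its rate of change, forces a geometric separation of the time scales of the loops (Theorem 2). Thus the familiar tuning rule of cascade control is a necessary condition, even for a controller that knows the present parameter values. The resulting control magnitude is $\exp(\Theta(n^2))$, with sharp constants for small and for large uncertainty. If only the drift is uncertain, it is $\exp((\frac\pi3+o(1))n^{3/2})$ (Theorem 3). Linear feedbacks attain these rates (Theorem 1). For finite-dimensional $\mathcal C^1$ controllers without finite escape, unknown time-invariant nonlinearities obey the same laws (Theorem 4). Hence no adaptive law or on-line approximator of this kind can remove the growth.

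\section{Problem Formulation}

Consider the pure-feedback system in pseudo-affine form
\begin{equation}\label{sys}
\dot x_i=\varphi_i(\bar x_i,\theta)+g_i(\bar x_{i+1},\theta)x_{i+1},\quad i=1,\dots,n,\qquad y=x_1,
\end{equation}
where $\bar x_i=(x_1,\dots,x_i)$ and $x_{n+1}:=u$. The functions $\varphi_i,g_i$ are $\mathcal C^1$, and $\theta(t)$ is a bounded piecewise continuous vector of any dimension. Fix $c>0$ and $\kappa\ge1$.

\medskip
\textbf{Assumption 1:} $|\varphi_i(\bar x_i,\theta(t))|\le c\sum_{l=1}^i|x_l|$ for all $i$, $x$ and $t$.

\textbf{Assumption 2:} $1\le g_i(\bar x_{i+1},\theta(t))\le\kappa$ for all $i$, $x$, $u$ and $t$.
\medskip

Let $\Sigma_n(\kappa,c)$ denote the set of these plants. A \emph{controller} is a rule that assigns a measurable input to each plant and is causal: if two plants have the same right-hand side up to time $t_0$, then their inputs agree up to $t_0$. This includes every deterministic feedback with unique closed-loop solutions. It also allows the controller to know the past and present of the plant.

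The \emph{cost} of a controller on a set of plants is the supremum of $\|u\|_{L^\infty}$ over that set, for the initial state $x(0)=e_1=(1,0,\dots,0)$. The cost is infinite if one of the solutions is unbounded.

\medskip
\textbf{Least Magnitude Problem:} Find the growth in $n$ of $U_n(\kappa,c)$, the infimum of the cost on $\Sigma_n(\kappa,c)$ over all controllers, and construct globally stabilizing feedbacks that attain it.

\begin{remark}
These plants satisfy the assumptions of Hou et al.\ (2015) with all bounding functions equal to one. Our lower bounds therefore apply to their problem and to any class containing $\Sigma_n(\kappa,c)$. They require only boundedness of the state, with no prescribed speed of convergence. Constants in $O(\cdot)$ never depend on $n$.
\end{remark}

\section{Main results}

We first give the controllers and analyse them. We then prove the matching lower bounds.

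\subsection{Control Scheme}

\textbf{\emph{Step 0:}} Choose $L\ge\max(1,c)$. In the variables $L^{1-i}x_i$, $1\le i\le n+1$, and the time $Lt$, the plant belongs to $\Sigma_n(\kappa,1)$. The following steps are carried out in these variables.

\textbf{\emph{Step 1:}} Choose $\lambda_1,\dots,\lambda_n$ by one of three rules.
\begin{itemize}
\item Design A, for $\kappa=1$. Put $\lambda_k=\Lambda e^{\pi\sqrt k/2}$ with $\Lambda=32n$.
\item Design B, for $\kappa=1+\epsilon$ with $\epsilon>0$ small. Put $\lambda_k=\Lambda e^{hk}$ with $\Lambda=4/(\epsilon h)$, where $h\in(0,1]$ satisfies
\begin{equation}\label{hB}
6\epsilon\,e^{\pi^2/(8h)}\coth(h/4)\le1 .
\end{equation}
\item Design C, for any $\kappa$. Put $\lambda_k=48(16\kappa)^{k-1}$.
\end{itemize}

\textbf{\emph{Step 2:}} In Designs A and B, set
\begin{equation}\label{uAB}
p(s)=\prod_{k=1}^n\Big(1+\frac{s}{\lambda_k}\Big)=\sum_{k=0}^na_ks^k,\qquad u=-\frac1{a_n}\sum_{k=0}^{n-1}a_kx_{k+1}.
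\end{equation}
In Design C, set $z_1=x_1$, $z_{i+1}=x_{i+1}+\lambda_iz_i$ and $u=-\lambda_nz_n$, so that $z_{n+1}=0$.

\begin{remark}
Design C is standard domination, and is a constant-gain form of the controller of Hou et al. Geometric patterns like that of Design B are classical in loop tuning (Naslin, 1969). Root-exponential clustering, as in Design A, is known from rational approximation (Newman, 1964; Trefethen et al., 2021).
\end{remark}

\subsection{Stability Analysis}

\begin{theorem}\label{thm:upper}
Suppose that Assumptions 1 and 2 hold and that one of the designs is applied in its range of $\kappa$. There are weights $\mu_i\in(0,1]$ and a constant $1\le K\le e^{O(n)}$, independent of $L$ and of the plant, such that $\|x\|_L=\max_i\mu_iL^{1-i}|x_i|$ satisfies
\begin{equation}\label{ges}
\|x(t)\|_L\le Ke^{-(t-t_0)}\|x(t_0)\|_L\quad(t\ge t_0),\qquad |u|\le KL^n\lambda_1\cdots\lambda_n\|x\|_L
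\end{equation}
along every solution. In particular the origin is globally exponentially stable, and the cost is at most $e^{O(n)}L^n\lambda_1\cdots\lambda_n$.
\end{theorem}

\begin{proof}
By Step 0 we may take $c=L=1$ and $t_0=0$. Solutions exist for all time by linear growth.

\emph{Designs A and B.} Take $\mu_i=a_{i-1}$ and put $r_k=a_k/a_{k-1}$. By Newton's inequalities $r_k$ is nonincreasing. Hence
\begin{equation}\label{logc}
a_ka_l\le a_ia_{k+l-i}\quad\text{whenever $i$ lies between $k$ and $l$.}
\end{equation}
In both designs $r_k\le a_1=\sum_k\lambda_k^{-1}\le1/2$. The bound on $u$ follows from (\ref{uAB}).

The variables $\xi_i=e^tx_i$ obey the same feedback law, and
\[
\dot\xi_j=\xi_{j+1}+w_j,\qquad |w_j|\le(\kappa-1)|\xi_{j+1}|+2\sum_{l\le j}|\xi_l| .
\]
For $0\le l\le n$, the transfer function from $w_j$ to $\xi_{l+1}$ is
\begin{equation}\label{G}
G_{lj}(s)=\frac1{p(s)}\sum_{k\ge j}a_ks^{k+l-j}\ \ (l<j),\qquad
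G_{lj}(s)=\frac{-1}{p(s)}\sum_{k<j}a_ks^{k+l-j}\ \ (l\ge j).
\end{equation}
Its impulse response also describes the effect of $x_j(0)$. All exponents $k+l-j$ lie in $[0,n-1]$, and $j-1$ always lies between $k$ and $l$. For $\omega>0$ put $H(\omega)=p(\omega)/|p(\mathrm i\omega)|$. By (\ref{logc}) and $p(\omega)-1\le\omega p'(\omega)\le a_1\omega p(\omega)$,
\begin{equation}\label{GA}
a_l|G_{lj}(\mathrm i\omega)|\le a_{j-1}\frac{p(\omega)-1}{\omega|p(\mathrm i\omega)|}\le a_{j-1}H(\omega)\min(a_1,1/\omega).
\end{equation}

We have $\log H(\omega)=\sum_kf(\log(\omega/\lambda_k))$, where
\[
f(t)=\tfrac12\log(1+\operatorname{sech}t)=\log(1+e^{-|t|})-\tfrac12\log(1+e^{-2|t|}).
\]
This function is positive and unimodal, with $f(0)=\frac12\log2$ and $f(t)\le e^{-|t|}$. Its integral over $\mathbb R$ is $2(\frac{\pi^2}{12}-\frac{\pi^2}{48})=\frac{\pi^2}8$. We shall use the fact that the sum of a nonnegative unimodal function over the positive integers is at most its integral plus its maximum.

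Let $\sigma_l=a_l$ in Design A and $\sigma_l=a_le^{hl/2}$ in Design B. Let $\|\cdot\|_2$ be the norm of $L^2(0,T)$, and put $X=\max_{0\le l\le n}\sigma_l\|\xi_{l+1}\|_2$. Since $H\le2^{n/2}$, (\ref{GA}) and Plancherel's theorem show that the free response contributes at most $X_0=e^{O(n)}\|x(0)\|_L$ to $X$. We claim that $X\le X_0+X/2$.

In Design A, write $v=\log(\omega/\Lambda)$. Then
\[
\log H(\omega)\le\tfrac12\log2+\frac8{\pi^2}\int_0^\infty tf(v-t)\,\mathrm dt\le\tfrac12\log2+\max(v,0)+\frac8{\pi^2}.
\]
Thus $H(\omega)\le4\max(1,\omega/\Lambda)$. Also $a_1\le8/(\pi^2\Lambda)\le1/\Lambda$, so (\ref{GA}) gives $a_l|G_{lj}(\mathrm i\omega)|\le4a_{j-1}/\Lambda$. Since $a_{j-1}\|w_j\|_2\le4X$, we get $X\le X_0+16nX/\Lambda$, as claimed.

In Design B, $H\le\sqrt2\,e^{\pi^2/(8h)}$. With $q=e^{-h}$, the $q$-binomial theorem gives $r_k=\Lambda^{-1}q^k(1-q^{n-k+1})/(1-q^k)$, so $r_{k+1}\le qr_k$. Therefore $a_ka_l\le q^{l-j}a_ja_{k+l-j}$ for $k<j\le l$. For $l<j\le k$ we use (\ref{logc}) with $i=j$. In both cases
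\[
\sigma_l|G_{lj}(\mathrm i\omega)|\le\sigma_je^{-h|l-j|/2}H(\omega).
\]
Moreover $\sigma_k/\sigma_{k-1}\le a_1e^{h/2}\le1/(\Lambda h)=\epsilon/4$, whence $\sigma_j\|w_j\|_2\le2\epsilon X$. Since $\sum_{m\in\mathbb Z}e^{-h|m|/2}=\coth(h/4)$, the claim follows from (\ref{hB}).

Thus $X\le2X_0$ for every $T$. As $1/r_i\le1/r_n=\sum_k\lambda_k\le e^{O(n)}$, we also have $a_{i-1}\|\dot\xi_i\|_2\le(\kappa/r_i+4)X\le e^{O(n)}X$. Now $\xi_i(T)^2\le\xi_i(0)^2+2\|\xi_i\|_2\|\dot\xi_i\|_2$ proves (\ref{ges}).

\emph{Design C.} Put $Z_1=1$, $Z_{i+1}=\lambda_iZ_i/2$, $\mu_i=1/Z_i$ and $N=\max_i|z_i|/Z_i$. Then $|x_{i+1}|\le\frac32\lambda_iZ_iN=3Z_{i+1}N$, and $|\varphi_i|\le6Z_iN\le\lambda_iZ_iN/8$. Write $\dot z_i=g_ix_{i+1}+E_i$, where $E_1=\varphi_1$ and $E_i=\varphi_i+\lambda_{i-1}\dot z_{i-1}$. By induction,
\[
|E_i|\le\tfrac38\lambda_iZ_iN,\qquad|\dot z_i|\le2\kappa\lambda_iZ_iN,
\]
because $2\kappa\lambda_i^2Z_i=\lambda_{i+1}Z_{i+1}/4$. If $z_i=Z_iN$, then $x_{i+1}\le-\lambda_iZ_iN/2$, and so $\dot z_i\le-\lambda_iZ_iN/8$. The case $z_i=-Z_iN$ is symmetric. Hence $N(t)\le e^{-t}N(0)$. Finally $\frac13\|x\|_L\le N\le2^n\|x\|_L$ and $|u|\le\lambda_nZ_nN$, which gives (\ref{ges}).
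\end{proof}

\begin{remark}
If $\kappa$ is known and $c$ is not, one switched gain suffices, in the spirit of Fu and Barmish (1986). Let $x(0)\ne0$, and start with $L=1$ and $t_0=0$. Whenever $\|x(t)\|_L$ reaches $2Ke^{-(t-t_0)}\|x(t_0)\|_L$, double $L$ and reset $t_0=t$. By Theorem 1 there are at most $m=\lceil\log_2\max(1,c)\rceil$ switches. Since $\|x\|_L$ is nonincreasing in $L$, we get $\|x(t)\|_L\le(2K)^{m+1}e^{-t}\max_i|x_i(0)|$. The cost is still at most $e^{O(n)}\lambda_1\cdots\lambda_n$.
\end{remark}

\subsection{Necessity of Time-scale Separation}

The first lemma bounds the pulse that an integrator chain can absorb when the sizes of its states follow a nearly geometric sequence. Its complex-variable method comes from the theory of quasi-analytic classes (Mandelbrojt, 1952).

\begin{lemma}\label{lem:pulse}
For each $\beta\in(0,\pi^2/8)$ there are $V,C>0$ with the following property. Let $0<h\le1$, $\omega,N>0$ and $R_0=\lceil V/h\rceil$. Suppose that, on $[0,\infty)$,
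\[
\dot d_0=d_1+w,\qquad\dot d_m=d_{m+1}\ \ (0<|m|\le R_0),\qquad d_m(0)=0\ \ (|m|\le R_0),
\]
and $|d_m|\le N\omega^me^{hm(m-1)/2}$ for $-R_0\le m\le R_0+1$. If $w$ has one sign and vanishes outside $[0,1/(2\omega)]$, then $|\int w|\le CNe^{-\beta/h}$.
\end{lemma}

\begin{proof}
By scaling, assume $\omega=N=1$ and $w\ge0$. Choose $\phi<\pi/2$ and $\gamma<1$, both positive, with $\gamma\phi^2/2>\beta$. Define $V$ by $(1-\gamma)V^2=\gamma\phi^2$.

Let $D_m$ and $W$ be the Laplace transforms of $d_m$ and $w$, for $\operatorname{Re}s>0$. Then $W=sD_0-D_1$. The function $s^{1-m}D_m$ equals $D_1$ for $m\ge1$ and equals $sD_0$ for $m\le0$. Write $s=e^\zeta$ with $\zeta=v+\mathrm i\psi$, $|v|\le V$ and $|\psi|\le\phi$. The bound on $d_m$ gives
\[
|s^{1-m}D_m(s)|\le\frac{\exp(-mv+hm(m-1)/2)}{\cos\phi}.
\]
For $m=\lceil v/h\rceil$ the exponent is at most $-v^2/(2h)+(1+V)/2$. Thus $|D_1|$ for $v\ge0$, and $|sD_0|$ for $v\le0$, are at most $C_1e^{-v^2/(2h)}$. Here and below the constants depend only on $\beta$.

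Let $E(\zeta)=\exp(\gamma\zeta^2/(2h))$. Apply Cauchy's theorem in $\zeta$ to $D_1E$ on the rectangle $0\le v\le V$, $|\psi|\le\phi$, and to $sD_0E$ on the rectangle $-V\le v\le0$, $|\psi|\le\phi$. On every side other than $v=0$, the integrand is bounded by
\[
C_1\exp\Big(-\frac{(1-\gamma)v^2+\gamma\psi^2}{2h}\Big)\le C_1e^{-\gamma\phi^2/(2h)}.
\]
Consequently
\[
\Big|\int_{-\phi}^{\phi}W(e^{\mathrm i\psi})\,e^{-\gamma\psi^2/(2h)}\,\mathrm d\psi\Big|\le C_2e^{-\gamma\phi^2/(2h)}.
\]
For $s=e^{\mathrm i\psi}$ and $0\le t\le1/2$ we have $|e^{-st}-1|\le1/2$. Hence $\operatorname{Re}W(s)\ge\frac12\int w$, and the left side is at least a positive constant times $\sqrt h\int w$. The factor $\sqrt h$ is absorbed because $\gamma\phi^2/2>\beta$.
\end{proof}

Put $c_0=c/2$. A \emph{test plant} is a system
\begin{equation}\label{test}
\dot x_i=\theta_i(t)x_i+g_i(t)x_{i+1},\qquad\theta_i\in\{c_0,c\},\quad g_i\in\{1,\kappa\},
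\end{equation}
whose coefficients are piecewise constant and take the \emph{nominal} values $\theta_i=c_0$, $g_i=1$ for $i\le3$. Let $\mathcal F$ be either $\Sigma_n(\kappa,c)$ or the set of test plants. In both cases, a plant of $\mathcal F$ can be continued after any time $t_0$ by any test plant without leaving $\mathcal F$. By causality, this does not change the solution up to $t_0$.

Fix a controller of finite cost on $\mathcal F$, and define
\[
M_i=\sup_{\mathcal F}\|x_i\|_{L^\infty}\ \ (1\le i\le n+1),\qquad\Omega_i=M_{i+1}/M_i\ \ (1\le i\le n).
\]
Thus $M_1\ge1$, and $M_{n+1}$ is the cost. Since $x_{i+1}$ drives $\dot x_i$, the ratio $\Omega_i$ measures the speed of the $i$th loop. After a continuation at $t_0$ we write $\tilde x_i(t)=e^{-c_0t}x_i(t_0+t)$, so that
\begin{equation}\label{tilde}
\dot{\tilde x}_i=(\theta_i-c_0)\tilde x_i+g_i\tilde x_{i+1},\qquad|\tilde x_i|\le M_i.
\end{equation}

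\begin{lemma}\label{lem:landau}
All $M_i$ are finite and positive, and $\Omega_i\ge c_0$. Moreover $\Omega_j\ge\Omega_{j-1}/4$ for $2\le j\le n$, and $\Omega_j\ge\kappa\Omega_{j-1}/4$ for $5\le j\le n$.
\end{lemma}

\begin{proof}
If $|x_i(t_0)|>M_{i+1}/c_0$, the nominal continuation makes $x_i$ unbounded. So $c_0M_i\le M_{i+1}$, and the first assertion follows.

The rest is Landau's argument. Let $x_j(t_0)=A$, say $A>0$. Continue nominally, except that $g_{j-1}=g$, where $g=\kappa$ if $j\ge5$ and $g=1$ otherwise. Then $\tilde x_j(t)\ge A-M_{j+1}t$. Integrating $\dot{\tilde x}_{j-1}=g\tilde x_j$ over $[0,A/M_{j+1}]$ gives $gA^2/(2M_{j+1})\le2M_{j-1}$. Now let $A\to M_j$.
\end{proof}

\begin{lemma}\label{lem:contact}
Let $\beta,V,C$ be as in Lemma \ref{lem:pulse}, $0<h\le1$ and $R=\lceil V/h\rceil+1$. Let $j\ge5$ and $R<j\le n+1-R$. Suppose that $B_l\ge M_l$ for $|l-j|\le R$, that $B_j=M_j$, and that the ratios $\omega_l=B_{l+1}/B_l$ satisfy $\omega_l\le e^h\omega_{l-1}$ for $|l-j|<R$. Then
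\[
\max(\kappa-1,\ c_0/\omega_j)\le48Ce^{-\beta/h}.
\]
\end{lemma}

\begin{proof}
Choose a plant and a time with $|x_j(t_0)|\ge\frac34M_j$, say $x_j(t_0)>0$. Let $\ell=j-1$ or $\ell=j$, and put $\omega=\omega_\ell$. Then $M_{j+1}\le\omega_jM_j\le3\omega M_j$.

Compare two continuations, with solutions $x$ and $x'$. The first is nominal. The second is nominal except during an initial interval of length $1/(12\omega)$. On that interval it has $g_{j-1}=\kappa$ if $\ell=j-1$, and $\theta_j=c$ if $\ell=j$. Put $\varepsilon=\kappa-1$ in the former case and $\varepsilon=c_0$ in the latter.

By (\ref{tilde}), $\dot{\tilde x}'_j\ge-M_{j+1}$ while $\tilde x'_j\ge0$. Hence $\tilde x'_j\ge M_j/2$ on the interval. The differences $d_m=\tilde x'_{\ell+m}-\tilde x_{\ell+m}$ satisfy the equations of Lemma \ref{lem:pulse}, with $w=\varepsilon\tilde x'_j$ on the interval and $w=0$ afterwards. The hypothesis on the ratios gives, for both signs of $m$,
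\[
|d_m|\le2B_{\ell+m}\le2B_\ell\,\omega^me^{hm(m-1)/2}.
\]
Therefore $\varepsilon M_j/(24\omega)\le2CB_\ell e^{-\beta/h}$. Finally, $M_j/(\omega B_\ell)$ equals $1$ for $\ell=j-1$ and $1/\omega_j$ for $\ell=j$.
\end{proof}

These lemmas are used through a \emph{comparison argument}. Choose positive numbers $\omega_i,\dots,\omega_k$ with $\omega_i<\Omega_i$. Let $B_i,\dots,B_{k+1}$ be the smallest sequence with $B_{l+1}/B_l=\omega_l$ and $B_l\ge M_l$. It has a \emph{contact}, that is, an index $j$ with $B_j=M_j$. We have $j\ne i$, because $\omega_i<\Omega_i$. If $i<j\le k$, then $\Omega_{j-1}\ge\omega_{j-1}$ and $\Omega_j\le\omega_j$. So Lemma \ref{lem:landau} excludes contact wherever $\omega_j=\omega_{j-1}/5$. If Lemma \ref{lem:contact} excludes the other indices in $(i,k]$, the contact is at $k+1$, and then
\begin{equation}\label{comp}
\Omega_k\ge\omega_k,\qquad M_{k+1}\ge M_i\,\omega_i\cdots\omega_k .
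\end{equation}

\begin{theorem}\label{thm:sep}
For every $\kappa>1$ there are $h,\delta>0$, depending only on $\kappa$, such that every controller of finite cost on $\mathcal F$ satisfies
\[
\Omega_k\ge\delta\,e^{h(k-i)}\,\Omega_i,\qquad1\le i\le k\le n .
\]
One can take $h=(1-o(1))\,\pi^2/(8\log\frac1{\kappa-1})$ as $\kappa\to1$, and $h=\log(\kappa/4)$ if $\kappa>4$.
\end{theorem}

\begin{proof}
Fix $\beta<\pi^2/8$. Take any $h\in(0,1]$ with $48Ce^{-\beta/h}<\kappa-1$, and let $R$ be as in Lemma \ref{lem:contact}. Put $\omega_i=\Omega_i/2$. Let $\omega_j/\omega_{j-1}$ equal $e^h$ for $i+R+2\le j\le k-R$, and $1/5$ for the remaining $j\in(i,k]$, of which there are at most $2R+1$. Lemma \ref{lem:contact} excludes contact in the first range. So (\ref{comp}) gives the assertion with $\delta=\frac12(5e)^{-2R-1}$.

For $\kappa$ near $1$ we may take $h=\beta/\log(96C/(\kappa-1))$, and $\beta$ is arbitrarily close to $\pi^2/8$. For $\kappa>4$, Lemma \ref{lem:landau} gives $h=\log(\kappa/4)$ with $\delta=\kappa^{-3}$.
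\end{proof}

\subsection{Least Control Magnitude}

\begin{theorem}\label{thm:main}
Fix $c>0$.

(i) For $\kappa>1$, let $\Gamma_-$ and $\Gamma_+$ be the lower and upper limits of $n^{-2}\log U_n(\kappa,c)$ as $n\to\infty$. Then $\Gamma_->0$,
\[
\tfrac12\log(\kappa/4)\le\Gamma_-\le\Gamma_+\le\tfrac12\log(16\kappa),\qquad
\lim_{\kappa\to1}\Gamma_\pm\log\frac1{\kappa-1}=\frac{\pi^2}{16}.
\]

(ii) For $\kappa=1$, $\displaystyle\lim_{n\to\infty}n^{-3/2}\log U_n(1,c)=\frac\pi3$.

The lower bounds hold already for the cost on test plants.
\end{theorem}

\begin{proof}
(i) By Theorem \ref{thm:sep},
\[
M_{n+1}=M_1\Omega_1\cdots\Omega_n\ge(\delta c_0)^ne^{hn(n-1)/2}.
\]
So $\Gamma_-\ge h/2$, which gives all the lower bounds. Theorem \ref{thm:upper} with Design C gives $\Gamma_+\le\frac12\log(16\kappa)$. For any $\eta>0$, the value $h=(1+\eta)\pi^2/(8\log(1/\epsilon))$ satisfies (\ref{hB}) when $\epsilon=\kappa-1$ is small. Design B then gives $\Gamma_+\le h/2$.

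(ii) Design A gives $\log U_n(1,c)\le\frac\pi3n^{3/2}+O(n\log n)$. For the converse, fix $0<b<b_1<\pi/2$ and $\beta=b_1^2/2<\pi^2/8$. Put
\[
h_j=\frac{b_1}{2\sqrt j},\qquad R_j=\lceil V/h_j\rceil+1=O(\sqrt j).
\]
Choose $j_0\ge5$, independent of $n$, such that all $j\ge j_0$ satisfy
\[
j>R_j,\qquad\frac b{2\sqrt{j-R_j}}\le h_j\le1,\qquad e^{-b\sqrt j}>48Ce^{-b_1\sqrt j}.
\]
Use the comparison argument with $i=1$, $k=n$ and $\omega_1=c_0/2$. Let $\omega_j/\omega_{j-1}$ equal $\exp(b\sqrt j-b\sqrt{j-1})$ for $j_0\le j\le n-R_n$, and $1/5$ otherwise. Then $\omega_j\le c_0e^{b\sqrt j}$. At a contact in the first range, Lemma \ref{lem:contact} applies with $h=h_j$ and gives
\[
e^{-b\sqrt j}\le c_0/\omega_j\le48Ce^{-b_1\sqrt j},
\]
contrary to the choice of $j_0$. So (\ref{comp}) holds.

We have $\log\omega_j=b\sqrt j+O(1)$ for $j\le n-R_n$, and $\log\omega_j\ge-O(\sqrt n)$ for the last $R_n$ indices. Therefore $\log M_{n+1}\ge\frac23bn^{3/2}-O(n)$, uniformly over controllers. Letting $b\to\pi/2$ completes the proof.
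\end{proof}

\begin{remark}
The absence of a rate bound matters in (i). Suppose that the coefficients $g_i=g_i(t)$ are measured and that $|\dot g_i|\le\nu$. In the variables $\kappa^{1-i}g_1\cdots g_{i-1}x_i$ and the time $\kappa t$, the plant has unit control coefficients and growth rate at most $c+n\nu$. Design A then costs at most $\exp(\frac\pi3n^{3/2}+O(n\log n))$.
\end{remark}

\subsection{Time-invariant Plants}

Approximation-based methods try to learn fixed unknown functions on line. Consider controllers
\begin{equation}\label{dyn}
\dot\zeta=F(x,\zeta),\qquad u=\alpha(x,\zeta),\qquad\zeta(0)=\zeta_0\in\mathbb R^d,
\end{equation}
where $d$ is arbitrary and $F,\alpha$ are $\mathcal C^1$. We assume that $\zeta$ has no finite escape time when it is driven by a continuous signal $x(t)$. The controller of Hou et al.\ is of this kind.

\begin{theorem}\label{thm:ti}
Assertions (i) and (ii) of Theorem \ref{thm:main} remain true if $U_n(\kappa,c)$ is replaced by the infimum, over controllers (\ref{dyn}), of the cost on the time-invariant plants in $\Sigma_n(\kappa,c)$.
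\end{theorem}

\begin{proof}
The upper bounds were obtained with linear feedbacks, so they persist. For the lower bounds, let $n\ge5$ and let (\ref{dyn}) have cost $J<\infty$ on time-invariant plants. Apply it to a test plant, on an interval $[0,T]$ where the solution exists and $x(t)\ne0$. We shall approximate this solution uniformly by solutions of time-invariant plants. The idea is to use the curve $\gamma(t)=\bar x_3(t)$ as a clock, after making it an embedded arc by transversality (Hirsch, 1976).

By continuous dependence, we may take $\theta_i$ and $g_i$ smooth on $\mathbb R$, with values in $[c_0,c]$ and $[1,\kappa]$, and still nominal for $i\le3$. The number $N_0$ of zeros of $\gamma$ is finite. Indeed, at an accumulation point of zeros of $x_1$, Rolle's theorem applied successively to $x_ie^{-\int\theta_i}$ would give $x=0$.

\emph{Perturbations.} Fix smooth $\chi_0,\chi_1,\chi_2$ supported in $(0,1)$, whose moment matrix $(\int s^l\chi_m)_{0\le l,m\le2}$ is the identity. Divide $[0,T]$ into cells of length $\Delta$. Add to the third equation the input
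\[
v(t)=\sum_{k}\sum_{m=0}^2\eta_{km}\chi_m(t/\Delta-k).
\]
Fix $P\ge2$ and let $\rho=t/\Delta-k\in[1,P]$. The variational equation has bounded coefficients. Hence, at $\eta=0$, the derivative of the whole closed-loop state with respect to $\eta_{km}$ is $O(\Delta)$ up to time $t$. The first three equations then give
\[
\Delta^{i-4}\frac{\partial x_i(t)}{\partial\eta_{km}}=\int_0^1\frac{(\rho-s)^{3-i}}{(3-i)!}\chi_m(s)\,\mathrm ds+O(\Delta),\qquad i=1,2,3 .
\]
The leading matrix is bounded and has determinant $\pm1/2$. So, for small $\Delta$ and then small $\eta$, the matrix $\partial\gamma(t)/\partial\eta_k$ is invertible whenever cell $k$ lies in $[t-P\Delta,t]$.

\emph{Nonzero velocity.} Use only closed cells that contain no zero of $\gamma$, and take $P=2N_0+2$. For $t\ge P\Delta$, one such cell lies in $[t-P\Delta,t]$. So the $\mathcal C^1$ map
\[
(\eta,t)\mapsto(\dot x_1,\dot x_2)=(c_0x_1+x_2,\ c_0x_2+x_3)
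\]
has a surjective derivative there. Its zero set has dimension at most $\dim\eta-1$, and thus projects to a null set of parameters $\eta$. For $t\le P\Delta$ the map does not vanish when $\Delta$ and $\eta$ are small, since $\dot x_1(0)=c_0$. We can therefore fix an arbitrarily small $\eta$ for which it vanishes nowhere. Then $\dot\gamma\ne0$, $\gamma\ne0$, and
\begin{equation}\label{small}
|v(t)|<\min\big(1,\ c_0(|x_1|+|x_2|+|x_3|)\big)\quad\text{on }[0,T].
\end{equation}

\emph{Injectivity.} There is $T_0>0$ such that every curve $\mathcal C^1$-close to $\gamma$ is injective on intervals of length $T_0$. Add a second perturbation to $v$, using all cells of a new small length $\Delta\le T_0/2$, with $P=2$. For $t-s\ge T_0$, the last complete cell before $t$ does not affect $\gamma(s)$. So $(\eta,s,t)\mapsto\gamma(t)-\gamma(s)$ has a surjective derivative, and its zero set again has dimension at most $\dim\eta-1$. For almost every small $\eta$, the curve $\gamma$ is an embedded arc and (\ref{small}) still holds.

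\emph{The time-invariant plant.} Near each point of the arc, $t$ is a $\mathcal C^1$ function of one coordinate. A partition of unity gives $\tau\in\mathcal C^1(\mathbb R^3)$ with $\tau(\gamma(t))=t$. Replace $t$ by $\tau(\bar x_3)$ in $\theta_i$, $g_i$ and $v$. Multiply $v$ by a cutoff equal to one on the arc and supported where (\ref{small}) holds. The result is a time-invariant plant in $\Sigma_n(\kappa,c)$. By uniqueness, its solution on $[0,T]$ is the perturbed one.

For this plant $|u|\le J$ and $x$ is bounded. Since $\theta_i\ge c_0$, boundedness forces $c_0\sup|x_i|\le\kappa\sup|x_{i+1}|+1$. Thus $x$ has a bound depending only on $J,n,\kappa,c$. Both bounds pass to the original solution on $[0,T]$, and the assumption on (\ref{dyn}) then excludes finite escape. If $x$ reaches zero, set $u=0$ from that time on. This gives a controller of cost at most $J$ on test plants, and Theorem \ref{thm:main} applies.
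\end{proof}

\section{Examples}

The first example shows that unknown constant parameters in a linear plant do not cause the growth found above. The second shows that the pole pattern of Design A matters.

\subsection{Unknown Constant Linear Plants}

Let the plant be an unknown constant linear system $\dot x=Ax+Bu$ in $\Sigma_n(\kappa,c)$. In the norm $\max_i2^{-i}|x_i|$ we have $\|A\|\le a:=2(c+\kappa)$.

Apply $u=0$ on $[0,\frac12)$ and $u=1$ on $[\frac12,1]$. Suppose that $\xi^{\mathrm T}x+\xi_0u=0$ on $[0,1]$. The jump of $u$ gives $\xi_0=0$. Differentiating and repeating gives $\xi^{\mathrm T}A^kB=0$ for all $k$, so $\xi=0$ by controllability. The recorded trajectory therefore determines $(A,B)$.

For $t\ge1$ put $z_k=e_1^{\mathrm T}(A+I)^{k-1}x$ and $u=-z_{n+1}/(g_1\cdots g_n)$. Then $z_1,\dots,z_n$ are coordinates with $\dot z_k=-z_k+z_{k+1}$ for $k<n$ and $\dot z_n=-z_n$. They tend to zero and are bounded by $\max_{k\le n}|z_k(1)|\le e^{O(n)}$. By the Cayley--Hamilton theorem, $|z_{n+1}|\le(a+2)^n\max_{k\le n}|z_k|$. The cost on this class is thus at most $e^{O(n)}$.

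\subsection{Equal Poles}

Let $\kappa=1$, and use (\ref{uAB}) with the common high-gain choice $\lambda_1=\dots=\lambda_n=\lambda$. Suppose that it stabilizes every plant with a single drift term $\varphi_j=\theta x_j$, where $\theta\in[0,c]$ is constant.

The characteristic polynomial is proportional to $p(1-\theta F_j)$, where $F_j=G_{j-1,j}$. Hence $cF_j$ omits $[1,\infty)$ in the right half-plane. So $\sqrt{1-cF_j}$ has positive real part there, and its value at $s=\lambda$ lies in $(0,1)$. At $s=\lambda e^{\mathrm i\pi/3}$, Schwarz's lemma bounds its modulus by $2+\sqrt3$. Thus $c|F_j(s)|\le15$ for every $j$. With $j=\lfloor n/2\rfloor$, (\ref{G}) gives
\[
\frac{30}c\ge|F_j(s)-F_{j+1}(s)|=\binom nj\frac1{\lambda\,3^{n/2}}\ge\frac{(4/3)^{n/2}}{(n+1)\lambda}.
\]
Therefore $|u(0)|=\lambda^n\ge\exp\big(\frac12n^2\log\frac43-O(n\log n)\big)$. Design A reduces the exponent to $(\frac\pi3+o(1))n^{3/2}$, and does so for the whole class $\Sigma_n(1,c)$.

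\section{Conclusion}

For pure-feedback systems of linear growth with no derivative bounds on the uncertainties, uncertain control coefficients force a geometric separation of time scales and a control magnitude $\exp(\Theta(n^2))$. Uncertain drift alone costs $\exp((\frac\pi3+o(1))n^{3/2})$. Linear feedback attains these rates, and controllers of the form (\ref{dyn}) cannot improve them even on time-invariant plants. Whether $\Gamma_-=\Gamma_+$ for each fixed $\kappa>1$, and whether Theorem \ref{thm:ti} extends to discontinuous controllers, are not settled here.

\section*{References}
\begingroup\small\parindent0pt\parskip3pt

Bechlioulis, C. P., and Rovithakis, G. A. (2014). A low-complexity global approximation-free control scheme with prescribed performance for unknown pure feedback systems. \emph{Automatica}, 50.

Chen, X., and Hazan, E. (2021). Black-box control for linear dynamical systems. \emph{Conference on Learning Theory}.

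Freeman, R. A., and Kokotovi\'c, P. V. (1993). Design of `softer' robust nonlinear control laws. \emph{Automatica}, 29.

Fu, M., and Barmish, B. R. (1986). Adaptive stabilization of linear systems via switching control. \emph{IEEE Trans. Automat. Control}, 31.

Hirsch, M. W. (1976). \emph{Differential Topology}. Springer.

Ho, D. (2026). Consistent model chasing is minimax optimal: the exact value of scalar adversarial adaptive control under large parametric uncertainty. arXiv:2608.13651.

Hou, M., Deng, Z., and Duan, G. (2015). Adaptive control of uncertain pure-feedback nonlinear systems. arXiv:1509.01337.

Krsti\'c, M., Kanellakopoulos, I., and Kokotovi\'c, P. V. (1995). \emph{Nonlinear and Adaptive Control Design}. Wiley.

Lin, W., and Qian, C. (2002). Adaptive control of nonlinearly parameterized systems: the smooth feedback case. \emph{IEEE Trans. Automat. Control}, 47.

Mandelbrojt, S. (1952). \emph{S\'eries adh\'erentes, r\'egularisation des suites, applications}. Gauthier-Villars.

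Naslin, P. (1969). \emph{Essentials of Optimal Control}. Boston Technical Publishers.

Newman, D. J. (1964). Rational approximation to $|x|$. \emph{Michigan Math. J.}, 11.

Quan, C., and Wang, G. (2026). Endpoint asymptotics of optimal stabilization prefactors. arXiv:2609.05863.

Sussmann, H. J., and Kokotovi\'c, P. V. (1991). The peaking phenomenon and the global stabilization of nonlinear systems. \emph{IEEE Trans. Automat. Control}, 36.

Swaroop, D., Hedrick, J. K., Yip, P. P., and Gerdes, J. C. (2000). Dynamic surface control for a class of nonlinear systems. \emph{IEEE Trans. Automat. Control}, 45.

Trefethen, L. N., Nakatsukasa, Y., and Weideman, J. A. C. (2021). Exponential node clustering at singularities for rational approximation, quadrature, and PDEs. \emph{Numer. Math.}, 147.

Tsiamis, A., Ziemann, I., Morari, M., Matni, N., and Pappas, G. J. (2022). Learning to control linear systems can be hard. arXiv:2205.14035.

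Tsinias, J. (1991). A theorem on global stabilization of nonlinear systems by linear feedback. \emph{Systems Control Lett.}, 17.

Wang, C., Hill, D. J., Ge, S. S., and Chen, G. (2006). An ISS-modular approach for adaptive neural control of pure-feedback systems. \emph{Automatica}, 42.

Wei, K. (1990). Quadratic stabilizability of linear systems with structural independent time-varying uncertainties. \emph{IEEE Trans. Automat. Control}, 35.

Xie, L.-L., and Guo, L. (2000). How much uncertainty can be dealt with by feedback? \emph{IEEE Trans. Automat. Control}, 45.

\endgroup
\end{document}
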